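# A Sharp Bandwidth Threshold for Certifying Radial Kernel Models with Adversarially Robust Kernel Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarially robust kernel smoothing certifies robustness up to the Rademacher complexity of a class of transformed log-losses. We study when this remainder depends on the input dimension $d$. The setting is Gaussian smoothing with bandwidth $\sigma$, $N$ samples in the unit ball, and log-losses ranging over an RKHS ball of a radial kernel (a scale mixture of Gaussians). Let $L$ be the smoothness constant of that ball, so that the inner problem is concave for $\sigma<1/L$. For every such kernel, the statistical threshold is $\sigma=\sqrt3/L$. Below it, the worst-case complexity is $N^{-1/2}$ up to logarithms of $N$, in every dimension. Above it, the complexity is at least of order $\sqrt{d/N}$ once $N\ge d^6$, which is tight up to a logarithm for Hölder kernels. If in addition $d$ is large and $N$ is polynomial in $d$, the uniform certificate itself is false with any remainder of smaller order. The case $\sigma=\sqrt3/L$ is left open.

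## 1 Introduction

A certificate of distributional robustness bounds the risk under shifted distributions by a quantity computed from the training data. The model is fitted to the same data, so the bound is usually required to hold for all models at once. Its cost is then the complexity of the robustified losses, which can exceed that of the original losses.

Zhu, Kouridi, Nemmour and Schölkopf (2022) introduced *adversarially robust kernel smoothing* (ARKS), which replaces a loss $l$ by its *$k$-transform* $l^k(x)=\sup_u l(u)k(u,x)$. For $l=e^f$ and their default kernel $k(u,x)=e^{-|u-x|^2/2\sigma}$,

$$
l^k=e^{f^\sigma},\qquad f^\sigma(x):=\sup_{u\in\mathbb R^d}\Big\{f(u)-\frac{|u-x|^2}{2\sigma}\Big\}. \tag{1}
$$

Let $\xi_1,\dots,\xi_N$ be i.i.d. from $P_0$, and let $\mathcal W$ be the optimal transport cost for $|u-x|^2/2$. For a bounded class of functions $f$, they prove that with probability $1-\delta$, for all $f$ and all $\rho>0$,

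$$
\sup_{\mathcal W(P,P_0)\le\rho}\mathbb E_P\ln l\;\le\;\ln\Big\{\frac1N\sum_{i=1}^N l^k(\xi_i)\Big\}+\frac\rho\sigma+2\mathcal R_N(\{f^\sigma\})+C\sqrt{\frac{\ln(1/\delta)}N}. \tag{2}
$$

They do not bound the Rademacher term $\mathcal R_N$, and point to balls in a reproducing kernel Hilbert space (RKHS) as examples with rate $N^{-1/2}$. Such a ball has that rate in every dimension. However, $f^\sigma(x)$ is not a function of $f(x)$, so the Lipschitz composition rule does not transfer the rate to $\{f^\sigma\}$. We show that the bandwidth decides whether it transfers.

**Contribution.** Suppose that $f$ ranges over an RKHS ball of a radial kernel with smoothness constant $L$, and that the data lie in the unit ball.

1. For $\sigma L<\sqrt3$, the Rademacher term is $O(N^{-1/2}\ln^{7/2}N)$ uniformly in $d$ (Proposition 4.1). This covers the convexification range $\sigma L<1$ and a further range in which the inner problem need not be concave.
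2. For $\sigma L>\sqrt3$ and $N\ge d^6$, it is $\Omega(\sqrt{d/N})$ for some $P_0$ (Proposition 4.2). This is tight up to $\ln N$ for Hölder kernels. For Laplacian kernel models it applies to every $\sigma>0$.
3. For $\sigma L>\sqrt3$, large $d$ and $d^6\le N\le d^{O(1)}$, no other analysis can remove the factor $\sqrt d$ from (2). Some model violates the improved inequality on every sample (Proposition 5.1).

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\mathbb B^d$ for its unit ball, and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. $P_E$ is the orthogonal projection onto $E$, and $Q_E=I-P_E$. The $\varepsilon_i$ are independent uniform signs. Constants $c,C>0$ may change from line to line. They depend only on $\sigma$ and on the quantities $\mu,R,p$ introduced below, and never on $d$ or $N$. We assume $N\ge2$.

## 2 Reproducing Kernel Hilbert Spaces of Radial Kernels

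We distinguish the smoothing kernel $k$ from the model kernel $K$. We call $K$ *radial* if

$$
K(u,v)=\int e^{-\tau|u-v|^2/2}\,d\mu(\tau)=\mathbb E\,e^{\mathrm i\langle\Omega,u-v\rangle} \tag{3}
$$

for a probability measure $\mu$ on $(0,\infty)$. Here $\Omega$ is $\sqrt\tau$ times an independent standard Gaussian vector, with $\tau\sim\mu$. By Schoenberg (1938), these are all the continuous functions of $|u-v|$ that are positive definite in every dimension, equal one at zero, and vanish at infinity. They include the Gaussian, Matérn and inverse multiquadric kernels and the Laplacian kernel $e^{-|u-v|}$.

Let $\mathcal B_R$ be the RKHS ball of radius $R$. It is invariant under translations, and it restricts to the corresponding ball on any subspace. Put

$$
b:=\Big(\int\tau^2\,d\mu\Big)^{1/2}\in(0,\infty],\qquad L:=\sqrt3\,bR .
$$

A feature map with values in $L^2\big(\mu;\bigoplus_{n\ge0}\mathrm{Sym}^n\mathbb R^d\big)$ is

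$$
\phi(u)_{\tau,n}=e^{-\tau|u|^2/2}\sqrt{\tau^n/n!}\;u^{\otimes n}.
$$

Thus $\mathcal B_R$ consists of the functions $f_w=\langle w,\phi(\cdot)\rangle$ with $\|w\|\le R$. From (3), we have $\|\phi(u)-\phi(v)\|^2\le b|u-v|^2$ and

$$
\|\phi(u+v)-2\phi(u)+\phi(u-v)\|^2=\mathbb E\big(2-2\cos\langle\Omega,v\rangle\big)^2\le3b^2|v|^4. \tag{4}
$$

By Fatou's lemma, the left side divided by $|v|^4$ tends to $3b^2$ as $v\to0$. A continuous function has an $L$-Lipschitz gradient exactly when its second differences are bounded by $L|v|^2$. Hence $L$ is the *best* common smoothness constant of $\mathcal B_R$, including when $L=\infty$.

Suppose now that $b<\infty$. Differentiating the two factors of $\phi$ gives

$$
\nabla f_w(u)=-\lambda_w(u)\,u+V_w(u),\qquad \lambda_w(u)=\langle w,\tau\phi(u)\rangle,\qquad V_w(u)=A_w\chi(u). \tag{5}
$$

Here $\chi(u)_{\tau,n}=\sqrt{\tau(n+1)}\,\phi(u)_{\tau,n}$, and $A_w$ is defined by

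$$
\langle A_w\zeta,e\rangle=\int\sum_n\langle w_{\tau,n+1},e\otimes\zeta_{\tau,n}\rangle\,d\mu .
$$

Summing the exponential series gives $\|\chi(u)-\chi(0)\|^2=\int\big[\tau^2|u|^2+2\tau(1-e^{-\tau|u|^2/2})\big]d\mu$. Therefore

$$
|\lambda_w(u)|\le b\|w\|,\qquad\|A_w\|_{\rm HS}\le\|w\|,\qquad\|\chi(u)-\chi(0)\|\le\sqrt2\,b|u|. \tag{6}
$$

## 3 Generalization in Distributionally Robust Learning

The function $f^\sigma$ is also the surrogate of the Wasserstein robust method (WRM) of Sinha et al. (2018) for the loss $f$. Our complexity bounds therefore apply to WRM as well.

The usual analysis observes that $f\mapsto f^\sigma$ is a contraction in the supremum norm and then covers the original class. See Sinha et al. (2018), Lee and Raginsky (2018), Azizian et al. (2023) and Le and Malick (2024). This gives rate $N^{-1/2}$ with a constant that depends on $d$. In the Gaussian RKHS example of Lee and Raginsky, that constant grows faster than exponentially. Discretizing the perturbations, as Mustafa et al. (2022) do, costs about $\sqrt d$. The upper bound in Proposition 4.2 is of this standard kind.

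Dimension-free results are known for different quantities. Gao (2020) bounds the unshifted risk of Lipschitz-regularized kernel models, using a radius that shrinks with $N$. Xu et al. (2009) and Ribeiro et al. (2025) relax the problem by perturbing in feature space. For linear models with Euclidean norm constraints, Euclidean attacks cost no dimension factor, while $\ell_\infty$ attacks do (Yin et al., 2019; Awasthi et al., 2020). We know of no earlier published result that locates a threshold in $\sigma$.

Our lower bound is closest to that of Feldman (2016). He used packings and error-correcting codes to show that uniform convergence in stochastic convex optimization depends on the dimension. Schliserman and Koren (2024) prove related bounds for vector-valued prediction. Those constructions design the loss function. Here the loss is fixed by $K$ and $\sigma$, so the code has to be stored in a function of bounded RKHS norm.

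## 4 A Critical Bandwidth for the $k$-Transform

**Definition.** The worst-case complexity of the transformed ball is

$$
\mathcal R_N(d,\sigma):=\sup_{P_0\text{ on }\mathbb B^d}\ \mathbb E\sup_{f\in\mathcal B_R}\frac1N\sum_{i=1}^N\varepsilon_if^\sigma(\xi_i).
$$

Since $|f|\le R$, every maximizer in (1) lies within $2\sqrt{\sigma R}$ of $x$. We could therefore take the supremum in (1) over a compact ball. All proofs are in the appendix.

**Proposition 4.1 (Below the threshold).** *Let $K$ be radial and $\sigma L<\sqrt3$. For all $d$ and $N$,*

$$
\frac c{\sqrt N}\le\mathcal R_N(d,\sigma)\le\frac{C\ln^{7/2}N}{\sqrt N}.
$$

**Proposition 4.2 (Above the threshold).** *Let $K$ be radial and $\sqrt3<\sigma L\le\infty$. For all $d$ and all $N\ge d^6$,*

$$
\mathcal R_N(d,\sigma)\ge c\sqrt{d/N}.
$$

*If $K$ is Hölder continuous, then also $\mathcal R_N(d,\sigma)\le C\sqrt{d/N}\,\ln N$ for all $d$ and $N$.*

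For the Gaussian model kernel $e^{-|u-v|^2/2\sigma_0}$, the threshold is $\sigma=\sigma_0/R$. For the Laplacian model kernel, $L=\infty$ and the threshold is zero.

**Remark (The constant $\sqrt3$).** Equation (5) splits the curvature of $f$ into two parts. One acts equally in all directions and has size at most $bR=L/\sqrt3$. The other is Hilbert–Schmidt, so it is large in only a bounded number of directions. Convexification needs the penalty $1/\sigma$ to dominate both parts. Dimension-free generalization needs it to dominate only the first.

When the first part wins, a radial function in $\mathcal B_R$ makes a whole sphere of perturbations optimal. A small polynomial then singles out the words of an error-correcting code on that sphere. Selecting one codeword uses very little norm, and it stores order $d$ bits that can be read from $f^\sigma$.

**Remark (Labels).** Both propositions hold for the exponential classification loss $e^{-yf(x)}$ with unperturbed labels $y=\pm1$. For the upper bounds, split the sample by label. For the lower bounds, use a constant label.

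## 5 Limits of Certifying Distributional Robustness

A large Rademacher complexity does not by itself rule out a better certificate, because the derivation of (2) also uses weak duality and Jensen's inequality. The next result concerns the certificate directly. Define the smallest valid remainder by

$$
\Delta_N(\rho):=\sup_{f\in\mathcal B_R}\Big[\sup_{\mathcal W(P,P_0)\le\rho}\mathbb E_Pf-\ln\Big\{\frac1N\sum_{i=1}^Ne^{f^\sigma(\xi_i)}\Big\}-\frac\rho\sigma\Big].
$$

**Proposition 5.1 (Threshold for the certificate).** *Let $K$ be radial.*

*(i) Suppose $\sigma L<\sqrt3$. For every $d$, $N$ and $P_0$ on $\mathbb B^d$, with probability at least $1-\delta$,*

$$
\sup_{\rho>0}\Delta_N(\rho)\le C\,\frac{\ln^{7/2}N+\sqrt{\ln(1/\delta)}}{\sqrt N}.
$$

*(ii) Suppose $\sigma L>\sqrt3$, and fix an integer $p\ge6$. For all sufficiently large $d$ and all $d^6\le N\le d^p$, there are $P_0$ on $\mathbb B^d$ and $\rho>0$ such that, with probability one,*

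$$
\Delta_N(\rho)\ge c\sqrt{d/N}.
$$

Taking $N=d^6$ shows that above the threshold, no remainder $o(N^{-5/12})$ is valid in all dimensions.

**Remark (Minimizers).** Restricting attention to ARKS minimizers does not help in general. In (ii), there is a level $t$, independent of the sample, such that for the clipped losses $\max\{e^f,e^t\}$ a violation of size $c\sqrt{d/N}$ occurs at an exact minimizer of the ARKS objective.

## 6 Discussion

For radial kernel models, the bandwidth of ARKS has two critical values. Concavity of the inner problem is guaranteed up to $1/L$. The dimension-free rate $N^{-1/2}$ persists, up to logarithms, until $\sqrt3/L$. The ratio of the two does not depend on the kernel.

We have not settled the case $\sigma L=\sqrt3$, and we have not optimized the logarithms. Above the threshold, the order of $\mathcal R_N(d,\sigma)$ for $N<d^6$ is also left open. Our lower bounds concern certificates that hold uniformly over the class. They do not exclude better guarantees from held-out data or for a particular stable algorithm.

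## Appendix A: Proofs

Since $(Rf)^\sigma=Rf^{\sigma R}$, we take $R=1$. The threshold is then $\sigma b=1$.

### A.1 Standard tools

We use five known facts. For the inequalities behind (T1)–(T3), see Ledoux and Talagrand (1991).

**(T1) Dudley's bound.** If a class bounded by $1$ has sup-norm covering numbers $\mathcal N(\epsilon)$ on the sample, its empirical Rademacher complexity is at most $C/N+CN^{-1/2}\int_{1/N}^1\sqrt{\ln\mathcal N(\epsilon)}\,d\epsilon$.

**(T2) Dual Sudakov inequality.** Let $\psi$ map a subset of a ball of radius $C$ in $\mathbb R^m$ into a Hilbert space. Suppose $\psi$ is bounded and Hölder, with constants independent of $m$. Then the Hilbert unit ball contains an $\epsilon$-net of log-size at most $Cm/\epsilon^2$ for the seminorm $\sup_t|\langle\cdot,\psi(t)\rangle|$. Indeed, the dual Sudakov inequality bounds the log-size by $C(\mathbb E\sup_t|G_t|)^2/\epsilon^2$, where $G$ is the Gaussian process with covariance $\langle\psi(t),\psi(t')\rangle$. Dudley's integral gives $\mathbb E\sup_t|G_t|\le C\sqrt m$.

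**(T3) Contraction.** If the $\varphi_i$ are $1$-Lipschitz and vanish at $0$, then $\mathbb E\sup_{t\in T}|\sum_i\varepsilon_i\varphi_i(t_i)|^4\le16\,\mathbb E\sup_{t\in T}|\sum_i\varepsilon_it_i|^4$.

**(T4) Alon et al. (1997).** Suppose a class of $[-H,H]$-valued functions on $M$ points shatters no more than $n$ points with margin $\epsilon/4$, where $\epsilon\le H$. Then it has a sup-norm $\epsilon$-cover of log-size at most $C(1+n)\ln^2(2MH/\epsilon)$.

**(T5) Gallager (1963).** For every large multiple $m_0$ of six, there is a binary linear code of length $m_0$ and distance at least $cm_0$ that is defined by $m_0/2$ parity checks. Each check involves six coordinates, and each coordinate lies in three checks.

### A.2 Proof of Proposition 4.1

For the lower bound, take $P_0$ to be the point mass at $0$. The functions $f=0$ and $f=K(\cdot,0)$ give $f^\sigma(0)=0$ and $1$. Hence $\mathcal R_N\ge\mathbb E(\sum_i\varepsilon_i)_+/N\ge c/\sqrt N$. This holds for every $\sigma$.

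For the upper bound, put $\kappa=1-\sigma b>0$. Locating a maximizer to accuracy $\delta$ determines $f^\sigma$ to accuracy $O(\delta^2)$. We show that the maximizers can be located using a problem of dimension about $\delta^{-2}$, which takes about $\delta^{-4}$ bits to describe.

Call $u$ *$\epsilon$-critical* for $(g,x)$ if $|u-x-\sigma\nabla g(u)|\le\epsilon$.

**Lemma A.1 (Few critical points).** *In any dimension, let $g\in\mathcal B_1$ and $0<\epsilon\le1/2$. The set $Z$ of $\epsilon$-critical points for $(g,x)$ is covered by $\epsilon^{-C}$ balls of radius $C\epsilon$.*

*Proof.* Fix a point of $Z$ and translate it to the origin. Write $g=f_w$ in the new coordinates, with $\|w\|\le1$. For $u\in Z$, subtracting the two criticality conditions and using (5) gives

$$
\big|(1+\sigma\lambda_w(u))u-\sigma A_w(\chi(u)-\chi(0))\big|\le2\epsilon .
$$

Let $E$ be spanned by the top $n_0=\lceil512/\kappa^2\rceil$ left singular vectors of $A_w$, or by all of them if there are fewer. Then $\|Q_EA_w\|\le n_0^{-1/2}$. By (6),

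$$
\kappa|Q_Eu|\le\sqrt{2/n_0}\,|u|+2\epsilon\le\kappa|u|/16+2\epsilon .
$$

So for $T\ge32\epsilon/\kappa$, the points of $Z$ with $|u|\le T$ lie within $T/8$ of $E$. The ball of radius $T$ in $E$ has a $T/8$-net of size at most $17^{n_0}$. These points are therefore covered by $17^{n_0}$ balls of radius $T/4$, and hence by as many balls of radius $T/2$ centered in $Z$.

Since $|\nabla g|\le\sqrt b$, the diameter of $Z$ is at most $C$. Repeating the halving $O(\ln(1/\epsilon))$ times proves the lemma. ∎

Fix $x_1,\dots,x_N\in\mathbb B^d$, an integer $J\ge1$, $\delta=2^{-J}$, and $f=f_w$ with $\|w\|\le1$. Regard $\mathbb R^d$ as a subspace of $\mathbb R^{d+1}$, with unit normal $e_*$. The same $w$ extends $f$ to $\mathbb R^{d+1}$. On that space, define the seminorm

$$
[w]:=\max\{\sup|\lambda_w|,\ \mathrm{Lip}(f_w),\ \mathrm{Lip}(\nabla f_w)\}\le C\|w\| .
$$

For a subspace $E$, let $\Pi_E$ be the orthogonal projection of the feature space that applies $P_E^{\otimes n}$ in degree $n$. The formulas in (5) show that

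$$
\text{if }h=\Pi_Eh,\text{ then }V_h(u)\in E,\text{ and }\lambda_h(u),V_h(u)\text{ depend only on }P_Eu\text{ and }|u|. \tag{7}
$$

The next lemma uses an energy increment argument in the style of Frieze and Kannan (1999).

**Lemma A.2 (Two greedy selections).** *There are subspaces $E_0\subset\dots\subset E_J\subset\mathbb R^d$, and a subspace $W$ spanned by at most $CJ/\delta^2$ data points, such that for all $i$ and $j$,*

$$
\dim E_j\le C4^j,\qquad[w-\Pi_{E_j}w]\le2^{-j},\qquad|P_{E_j}Q_Wx_i|\le2^j\delta\,|Q_Wx_i| .
$$

*Proof.* The seminorm $[\cdot]$ is the supremum of $|\langle\cdot,\ell\rangle|$ over vectors $\ell$ of the forms

$$
\tau\phi(u),\qquad\frac{\phi(u)-\phi(v)}{|u-v|},\qquad\frac{\phi(u+v)-2\phi(u)+\phi(u-v)}{|v|^2}.
$$

Each has norm at most $C$. For each, $\ell'=\Pi_{\mathbb R^d}\ell$ satisfies $\Pi_F\ell'=\ell'$ for some $F\subset\mathbb R^d$ with $\dim F\le2$.

If $E\subset\mathbb R^d$ and $[w-\Pi_Ew]>2^{-j}$, then for one such vector,

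$$
2^{-j}<|\langle w-\Pi_Ew,\ell'\rangle|=|\langle\Pi_{E+F}w-\Pi_Ew,\ell'\rangle| .
$$

Replacing $E$ by $E+F$ thus increases $\|\Pi_Ew\|^2$ by at least $c4^{-j}$. This can happen at most $C4^j$ times. Running the procedure for $j=0,\dots,J$ in turn gives the $E_j$.

Next, start from $W=\{0\}$. Whenever the third inequality fails for a pair $(i,j)$, add $x_i$ to $W$. This increases $\operatorname{tr}(P_{E_j}P_W)$ by more than $4^j\delta^2$. The trace never decreases and is at most $C4^j$. So each $j$ causes at most $C/\delta^2$ additions. ∎

Write $x_i=P_Wx_i+r_i\nu_i$, where $r_i=|Q_Wx_i|$ and $\nu_i$ is a unit vector, or zero if $r_i=0$. Put $\bar x_i=P_Wx_i+r_ie_*$. We now show that all the directions $\nu_i$ can be replaced by the single direction $e_*$.

**Lemma A.3 (Dimension reduction).** *Let $u_i\in\mathbb R^d$ attain $f^\sigma(x_i)$. Then $u_i=y_i+t_i\nu_i$, where $y_i\in\mathbb R^d$, $|y_i|+|t_i|\le C$, and $\operatorname{dist}(y_i,W+E_j)\le C2^{-j}$ for all $j$. Moreover, $\bar u_i:=y_i+t_ie_*$ is $CJ\delta$-critical for $(f,\bar x_i)$.*

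*Proof.* Drop the index $i$, and write $P_j,Q_j,\Pi_j$ for the projections associated with $E_j$. We have $u-x=\sigma\nabla f(u)$, so $|u|\le C$. By (5),

$$
u=\alpha x+v,\qquad\alpha=\frac1{1+\sigma\lambda_w(u)}\in\Big[\frac12,\frac1\kappa\Big],\qquad v=\alpha\sigma V_w(u).
$$

Equation (5) also gives $|V_h(u)|\le C[h]$ for every $h$. Since $Q_jV_{\Pi_jw}=0$, we obtain $|v|\le C$ and $|Q_jv|\le C2^{-j}$. Setting $y=\alpha P_Wx+v$ and $t=\alpha r$ proves the first claim. The second is trivial if $t=0$, so assume $t>0$.

Because $\bar x-x=(1+\sigma\lambda_w(u))(\bar u-u)$, we have $\bar u-\bar x-\sigma\nabla f(\bar u)=-\sigma D(w)$, where

$$
D(h):=\nabla f_h(\bar u)-\nabla f_h(u)+\lambda_h(u)(\bar u-u)
$$

is linear in $h$. Decompose $w=\sum_{j=0}^Jh_j+(w-\Pi_Jw)$, with $h_0=\Pi_0w$ and $h_j=(\Pi_j-\Pi_{j-1})w$. Then $[h_j]\le C2^{-j}$ and $|D(w-\Pi_Jw)|\le C\delta$.

To bound $D(h_j)$, we compare $u$ and $\bar u$ relative to $E_j$. Lemma A.2 gives $|P_j\nu|\le2^j\delta$, so $|P_j(u-\bar u)|\le C2^j\delta$. With $P_{-1}=0$,

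$$
|\langle y,\nu\rangle|=|\langle v,\nu\rangle|\le\sum_{j=0}^J|(P_j-P_{j-1})v|\,|P_j\nu|+|Q_Jv|\le CJ\delta .
$$

Furthermore, $|Q_j\bar u|\ge t$ and

$$
|Q_ju|^2-|Q_j\bar u|^2=2t\big(\langle y,\nu\rangle-\langle y,P_j\nu\rangle\big)-t^2|P_j\nu|^2 .
$$

Hence $\big||Q_ju|-|Q_j\bar u|\big|\le C(J+2^j)\delta$. It follows that the point

$$
u'=P_ju+|Q_ju|\,\frac{Q_j\bar u}{|Q_j\bar u|}
$$

lies within $C(J+2^j)\delta$ of $\bar u$.

This point has $P_ju'=P_ju$ and $|u'|=|u|$. By (5) and (7), $\nabla f_{h_j}(u')+\lambda_{h_j}(u)u'=\nabla f_{h_j}(u)+\lambda_{h_j}(u)u$. Therefore

$$
|D(h_j)|=\big|\nabla f_{h_j}(\bar u)-\nabla f_{h_j}(u')+\lambda_{h_j}(u)(\bar u-u')\big|\le C2^{-j}(J+2^j)\delta .
$$

Summing over $j$ gives $|D(w)|\le CJ\delta$. ∎

Describing the subspaces $E_j$ would cost a factor $d$. The next lemma lets us leave them unspecified.

**Lemma A.4 (Unknown embeddings).** *Let $\Lambda\ge1$. For $i\le n$, let $a_i,a_i'\in\mathbb R^d$ and $\zeta_i\in\mathbb B^q$, with $|a_i'|\le C$. Then*

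$$
\mathbb E\sup_{f\in\mathcal B_1,\ \|B\|_{\rm HS}\le\Lambda}\ \sum_{i=1}^n\varepsilon_i\big[f(a_i+B\zeta_i)+\langle a_i',B\zeta_i\rangle\big]\le C\Lambda\sqrt{n\ln(2n)},
$$

*with $C$ independent of $q$ and $n$.*

*Proof.* The linear terms contribute at most $\Lambda\,\mathbb E\|\sum_i\varepsilon_ia_i'\zeta_i^\top\|_{\rm HS}\le C\Lambda\sqrt n$. For the other terms, define

$$
S_\Omega(\beta)=\sum_i\varepsilon_ie^{\mathrm i\langle\Omega,a_i\rangle+\mathrm i\langle\beta,\zeta_i\rangle},\qquad M_\Omega=\sup_{\beta\in\mathbb R^q}\frac{|S_\Omega(\beta)|}{1+|\beta|}.
$$

Apply (T3) to the real and imaginary parts of $S_\Omega(\beta)-S_\Omega(0)$. This gives $\mathbb E_\varepsilon\sup_{|\beta|\le T}|S_\Omega(\beta)|^4\le CT^4n^2$ for $T\ge1$. Sum over dyadic $T\le2n$, and use $|S_\Omega|\le n$ for $|\beta|\ge n$. We obtain $\mathbb E_\varepsilon M_\Omega^4\le Cn^2\ln(2n)$ for every $\Omega$.

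By (3) and Cauchy–Schwarz,

$$
\sup_{f\in\mathcal B_1}\sum_i\varepsilon_if(a_i+B\zeta_i)=\big(\mathbb E_\Omega|S_\Omega(B^\top\Omega)|^2\big)^{1/2}\le\big(\mathbb E_\Omega M_\Omega^4\big)^{1/4}\big(\mathbb E_\Omega(1+|B^\top\Omega|)^4\big)^{1/4}.
$$

The last factor is at most $C\Lambda$, because $\mathbb E|B^\top\Omega|^4\le3b^2\Lambda^4$. The other factor does not involve $B$. Take the supremum over $B$, and then the expectation over $\varepsilon$. ∎

We now prove the upper bound by constructing a cover of $\{f^\sigma\}$ on the sample.

*Step 1: assigning a type to $f$.* Let $q\le C/\delta^2$ be the dimension of $(W+E_J)\ominus W$. By Gram–Schmidt, choose an isometry $U$ from $\mathbb R^q$ onto this space such that, for each $j$, the first $\min(q,\dim E_j)$ columns and $W$ span a space containing $W+E_j$.

By Lemma A.3, $z=U^\top y_i$ satisfies $\sum_{l>\dim E_j}z_l^2\le C4^{-j}$ for all $j$. Summing over the blocks $\dim E_{j-1}<l\le\dim E_j$ gives $\sum_l lz_l^2\le CJ$. So $\hat u_i:=(P_Wy_i,U^\top y_i,t_i)$ lies in

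$$
\mathcal E:=\Big\{(a,z,t)\in W\oplus\mathbb R^q\oplus\mathbb R:\ |(a,z,t)|\le C,\ \sum_l lz_l^2\le C_1J\Big\},
$$

for a suitable constant $C_1$.

The space $W\oplus\mathbb R^q\oplus\mathbb R$ has dimension at most $CJ/\delta^2$. It embeds isometrically in $\mathbb R^{d+1}$ by $(a,z,t)\mapsto a+Uz+te_*$. Let $\bar f$ be the restriction of $f$ to it, which lies in the unit RKHS ball there. The point $\bar x_i$ has coordinates $(P_Wx_i,0,r_i)$, which do not depend on $U$. The point $\hat u_i$ is the projection of $\bar u_i$ and lies within $C\delta$ of it. Hence $\hat u_i$ is $CJ\delta$-critical for $(\bar f,\bar x_i)$.

The functionals $g\mapsto\langle\nabla g(v),e\rangle$, for $v\in\mathcal E$ and $|e|\le1$, are bounded and Lipschitz in $(v,e)$. By (T2), for each $(W,q)$ we can fix a $\delta$-net of the unit ball for the seminorm $\sup_{\mathcal E}|\nabla g|$, of log-size at most $CJ/\delta^4$. Let $g$ be a net element within $\delta$ of $\bar f$. Call $(W,q,g)$ the *type* of $f$. Then

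$$
\ln\#\{\text{types}\}\le CJ\delta^{-2}\ln N+CJ\delta^{-4}, \tag{8}
$$

and $\hat u_i$ is $CJ\delta$-critical for $(g,\bar x_i)$.

*Step 2: short lists of candidates.* Take $J$ larger than a constant $J_0$, so that $CJ\delta\le1/2$. By Lemma A.1, for each type and each $i$ we can fix at most $\delta^{-C}$ *candidates* in $\mathcal E$ such that, for every $f$ of that type, one of them is within $CJ\delta$ of $\hat u_i$.

The map $(a,z,t)\mapsto a+Uz+t\nu_i$ has norm at most $\sqrt2$ and sends $\hat u_i$ to within $C\delta$ of $u_i$. The objective in (1) has a Lipschitz gradient that vanishes at $u_i$. Therefore, up to an error $C_2J^2\delta^2$, the value $f^\sigma(x_i)$ equals the maximum over the candidates of

$$
f(\tilde a+Uz)+\frac{\langle x_i-\tilde a,Uz\rangle}\sigma-\frac{|x_i-\tilde a|^2+|z|^2}{2\sigma},\qquad\tilde a=a+t\nu_i. \tag{9}
$$

The vectors $\tilde a$ and $z$, and hence the last term, are determined by the type, $i$ and the candidate. Write $Uz=B\zeta$, where

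$$
\zeta_l=\sqrt{l/(C_1J)}\,z_l,\qquad B=\sqrt{C_1J}\;U\operatorname{diag}(l^{-1/2}).
$$

Then $|\zeta|\le1$ and $\|B\|_{\rm HS}\le CJ$. So for a fixed type, the first two terms of (9) belong to the class of Lemma A.4 with $\Lambda=CJ$, evaluated at $M\le N\delta^{-C}$ fixed inputs.

*Step 3: counting.* Let $\epsilon\in[1/N,1]$. Take the least $J>J_0$ with $C_2J^24^{-J}\le\epsilon/2$. Then $J\le C\ln N$, $\ln M\le C\ln N$ and $\delta^{-2}\le C\epsilon^{-1}\ln^2N$.

If $n$ of the $M$ inputs are shattered with margin $\epsilon/8$, the left side in Lemma A.4 is at least $n\epsilon/8$. Hence $n\le C\epsilon^{-2}\ln^3N$. The class is bounded by $CJ$, so (T4) gives an $\epsilon/2$-cover of the values (9) of log-size at most $C\epsilon^{-2}\ln^5N$. The right side of (8) obeys the same bound.

Taking maxima over candidates does not increase sup-norm errors. Thus $\{f^\sigma\}$ satisfies $\ln\mathcal N(\epsilon)\le C\epsilon^{-2}\ln^5N$ on every sample, and (T1) completes the proof. ∎

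### A.3 Proof of Proposition 4.2

For the upper bound, note that on $\mathbb B^d$ we have $|f^\sigma-g^\sigma|\le\sup_{|u|\le1+2\sqrt\sigma}|f(u)-g(u)|$. If $K$ is Hölder, so is $\phi$. Then (T2) gives $\ln\mathcal N(\epsilon)\le Cd/\epsilon^2$, and (T1) applies.

For the lower bound, assume $\sigma b>1$. Bounded $d$ is covered by the bound $c/\sqrt N$ from A.2, so let $d$ be large.

*A sphere of maximizers.* Choose a compact interval $I\subset(0,\infty)$ and $\theta\in(0,1)$ such that $\theta\sigma b_I>1$, where $b_I=(\int_I\tau^2d\mu)^{1/2}$. Define

$$
G(t)=\frac\theta{b_I}\int_I\tau e^{-\tau t/2}\,d\mu(\tau),\qquad h(t)=-G(t)-\frac t{2\sigma}.
$$

The function $h$ is strictly concave and tends to $-\infty$, and $h'(0)=(\theta b_I-1/\sigma)/2>0$. So it has a unique maximizer $r^2>0$. This is the only use of $\sigma b>1$.

Let $\Psi(u)=\sum_n\langle T_n,u^{\otimes n}\rangle$ be a polynomial of bounded degree, with symmetric $T_n$. Let $\|\Psi\|_2$ be the Euclidean norm of its monomial coefficients, so that $\sum_n\|T_n\|^2\le\|\Psi\|_2^2$. Taking $w_{\tau,n}=(\theta\tau/b_I)\mathbf 1_I(\tau)\sqrt{n!/\tau^n}\,T_n$ gives the RKHS norm bounds

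$$
\|G(|\cdot|^2)\|\le\theta,\qquad\|G(|\cdot|^2)\Psi\|\le C\|\Psi\|_2. \tag{10}
$$

*A code with quadratic checks.* Fix $p\ge6$. Put $d_0=\lfloor d/(2p)\rfloor$ and $m=d-pd_0\ge d/2$. Take the code of (T5), written with signs, for the largest multiple $m_0$ of six with $5m_0/2\le m$.

Add three coordinates per check to hold its partial products. Each check then becomes four equations of the form $s_js_{j'}=s_{j''}$. Force each unused coordinate to equal $1$ by the equation $s_js_j=s_j$. We obtain a set $\mathcal T$ of triples, with each index in at most three of them, such that

$$
\mathcal C=\{s\in\{\pm1\}^m:\ s_js_{j'}=s_{j''}\text{ for all }(j,j',j'')\in\mathcal T\}
$$

has distance and dimension at least $\beta m$, for an absolute constant $\beta>0$. By linearity, there is a set $\mathcal I$ of coordinates, of even size at least $cd$, on which the codewords take all sign patterns.

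**Lemma A.5 (Storing codewords).** *Let $\mathcal A\subset\{1,\dots,d_0\}^p$ have size $D\ge d^5$. There are distinct points $x_{a,i}\in\mathbb B^d$, for $a\in\mathcal A$ and $i\in\mathcal I$, and numbers $t_*$, $\rho>0$ and $\eta=c/\sqrt D$ with the following property. For every family of codewords $(s^a)_{a\in\mathcal A}$, there are $f\in\mathcal B_1$ and points $u^a$ such that*

$$
f(u^a)-\frac{|u^a-x_{a,i}|^2}{2\sigma}=t_*+\eta s^a_i,\qquad\frac{|u^a-x_{a,i}|^2}2=\rho-\sigma\eta s_i^a, \tag{11}
$$

$$
t_*+\eta s_i^a\le f^\sigma(x_{a,i})\le t_*+\eta\big(s_i^a+\tfrac14\big). \tag{12}
$$

*Proof.* Use the coordinates

$$
u=\frac r{\sqrt{p+1}}\Big(z_1,\dots,z_p,\frac y{\sqrt m}\Big),\qquad z_l\in\mathbb R^{d_0},\quad y\in\mathbb R^m .
$$

Put $\omega(u)=G(|u|^2)/G(r^2)$ and $\pi_a(z)=\prod_lz_{l,a_l}^2$. Define

$$
\psi=\sum_l(|z_l|^2-1)^2+\sum_j(y_j^2-1)^2+\sum_{\mathcal T}(y_jy_{j'}-y_{j''})^2,\qquad g=\sum_{a\in\mathcal A}\pi_a(z)\frac{\langle s^a,y\rangle}m,
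$$

and

$$
f(u)=-G(|u|^2)+\eta\,\omega(u)\big[A(g-1)-M\psi\big].
$$

Here $A=4^p/\beta$. The constant $M$ is fixed below, independently of $\eta$.

*The norm.* As a polynomial in $u$, $g$ has $Dm$ monomials with coefficients $O(m^{-1/2})$. So $\|g\|_2\le C\sqrt D$.

The polynomial $\psi$ has $O(d)$ nonconstant monomials in $y$, each of degree at most four and with a bounded coefficient. Passing to $u$ multiplies these coefficients by at most $Cd^2$. The remaining terms have coefficient norm $O(d)$. So $\|\psi\|_2\le Cd^{5/2}\le C\sqrt D$.

By (10), $\|f\|\le\theta+C\eta\sqrt D\le1$, provided the constant in $\eta=c/\sqrt D$ is small enough.

*The points.* Define $x_{a,i}$ by

$$
\langle x_{a,i},u\rangle=\sigma\eta\Big(4\sum_lz_{l,a_l}+y_i\Big)\qquad\text{for all }u .
$$

These points are distinct and have a common norm $r_0\le C\eta\sqrt d\le1$. Put

$$
t_*=h(r^2)-\frac{r_0^2}{2\sigma}+4p\eta,\qquad\rho=\frac{r^2+r_0^2}2-4p\sigma\eta>0 .
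$$

Expanding the square gives

$$
f(u)-\frac{|u-x_{a,i}|^2}{2\sigma}-t_*=h(|u|^2)-h(r^2)+\eta H(u), \tag{13}
$$

where

$$
H=\omega\,[A(g-1)-M\psi]+4\sum_l(z_{l,a_l}-1)+y_i .
$$

Let $u^a$ be the point with $y=s^a$ and with $z_l$ equal to the $a_l$-th basis vector. There $|u^a|=r$, $g=1$ and $\psi=0$. This proves (11) and the left inequality in (12). It remains to bound (13) by $\eta(s_i^a+1/4)$ for all $u$.

*Far points.* Suppose $|u|^2\ge2r^2$. Concavity gives $h(|u|^2)-h(r^2)\le-c|u|^2$. For all $u$, we have $|g|\le m^{-1/2}|y|\prod_l|z_l|^2\le C|u|^{2p+1}$ and $\omega\le Ce^{-c|u|^2}$. Hence $H\le C\sqrt d\,|u|^2$ in this region. Since $\eta\sqrt d\le d^{-2}$, the value (13) is below $-\eta$ for large $d$.

*Near points.* Suppose $|u|^2\le2r^2$. The value (13) is at most $\eta H(u)$, so we may assume $H(u)\ge-1$. Here $\omega\ge c$ and $y_i\le2+\psi$, so

$$
-1\le H\le C+\psi-cM\psi,
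$$

with $c,C$ independent of $M$. Given a small constant $\epsilon>0$, we can therefore fix $M$ so that $\psi(u)\le\epsilon^2$.

Let $s=\operatorname{sign}(y)$ and $\hat z_l=z_l/|z_l|$. Then $|y-s|\le\epsilon$, $|z_l-\hat z_l|\le\epsilon$ and $|\omega-1|\le C\epsilon$. Each triple in $\mathcal T$ has $|s_js_{j'}-s_{j''}|\le C\epsilon<2$, so $s\in\mathcal C$. Since $\sum_{a'}\pi_{a'}(\hat z)\le1$, dropping the term $-M\psi$ gives

$$
H\le A(\hat g-1)+4\sum_l(\hat z_{l,a_l}-1)+s_i+C\epsilon,\qquad\hat g=\sum_{a'\in\mathcal A}\pi_{a'}(\hat z)\frac{\langle s^{a'},s\rangle}m .
$$

The constant here does not depend on $M$. Choose $\epsilon$ so that $C\epsilon\le1/4$. The first two terms are nonpositive, which settles the case $s=s^a$.

If $s\ne s^a$, the distance of the code gives $\hat g\le1-2\beta\pi_a(\hat z)$. If some $\hat z_{l,a_l}\le1/2$, the second term is at most $-2$. Otherwise $\pi_a(\hat z)\ge4^{-p}$, and the first term is at most $-2$. In both cases $H\le-3/4\le s_i^a+1/4$. ∎

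To finish, take $p=6$ and $D=d^5$, which is at most $d_0^6$ for large $d$. Let $P_0$ be uniform on the $N_0=D|\mathcal I|\le N$ points $x_{a,i}$. For each such point $x$, put $S_x=\sum_{j:\xi_j=x}\varepsilon_j$.

Choose the codewords so that $s_i^a$ is the sign of $S_{x_{a,i}}$. By (12),

$$
\sum_j\varepsilon_jf^\sigma(\xi_j)\ge t_*\sum_j\varepsilon_j+\frac{3\eta}4\sum_x|S_x| .
$$

We have $\mathbb ES_x^2=N/N_0\ge1$ and $\mathbb ES_x^4\le4(N/N_0)^2$. Hölder's inequality gives $\mathbb E|S_x|\ge\frac12\sqrt{N/N_0}$. Therefore

$$
\mathcal R_N(d,\sigma)\ge\tfrac38\,\eta\sqrt{N_0/N}\ge c\sqrt{d/N}.\qquad∎
$$

### A.4 Proof of Proposition 5.1

Part (i) follows from (2) and Proposition 4.1. The constant in (2) comes from McDiarmid's inequality and depends only on the bound $|f^\sigma|\le R$.

For (ii), we prove the stronger statement in which the logarithm of the ARKS objective is replaced by its upper bound $\max_jf^\sigma(\xi_j)$. That statement is preserved by rescaling, so we may again take $R=1$.

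Apply Lemma A.5 with $D=\lceil2N/|\mathcal I|\rceil$. For large $d$, we have $d^5\le D\le Cd^{p-1}\le d_0^p$ and $\eta\ge c\sqrt{d/N}$. Let $P_0$ be uniform on the points $x_{a,i}$, and let $\rho$ be as in the lemma.

The number of these points is even and at least $2N$. Given any sample, we can therefore choose codewords such that $s_i^a=-1$ at every sampled point, and exactly half of the signs $(s_i^a)_{a\in\mathcal A,\,i\in\mathcal I}$ equal $-1$. By (12), the corresponding $f$ satisfies

$$
\max_jf^\sigma(\xi_j)\le t_*-\tfrac34\eta .
$$

Let $P$ be the image of $P_0$ under $x_{a,i}\mapsto u^a$. The signs are balanced, so averaging (11) gives

$$
\mathcal W(P,P_0)\le\rho,\qquad\mathbb E_Pf=t_*+\rho/\sigma .
$$

Hence $\Delta_N(\rho)\ge3\eta/4\ge c\sqrt{d/N}$. ∎

For the remark on minimizers, take $t=t_*-\eta/2$ and $l=\max\{e^f,e^t\}$. Then $l^k=\max\{e^{f^\sigma},e^t\}$. For the function $f$ above, $l^k=e^t$ on the whole sample, which is the least possible value. On the other hand, $\mathbb E_P\ln l\ge\mathbb E_Pf=t+\rho/\sigma+\eta/2$.
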